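\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title[Identifying the shock distribution]{Identifying the shock distribution in dynamic discrete choice models with autoregressive shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With finitely many states, unrestricted payoffs and serially independent shocks, a dynamic discrete choice model identifies neither the distribution of the shocks nor the discount factor. We give conditions under which serial correlation identifies both. The shocks are the sum of an i.i.d.\ term and finitely many independent first-order autoregressions, all with unknown distributions. The autoregressions have generic coefficients and positive, analytic innovation densities with exponential moments. Panels of every length are observed. There is a state which can repeat itself and in which the action does not affect the transition, as in Rust's replacement model. For almost all payoffs, the whole shock process is then identified up to scale within this class, except that for binary choice with a single autoregression we need the i.i.d.\ term to be absent. Given a condition on returns to that state, and shocks with two time scales, the normalized utility flows are also identified. So is the discount factor, under an explicit nondegeneracy condition and without exclusion restrictions.
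\end{abstract}

\maketitle

\section{Introduction}

Applied work with dynamic discrete choice models usually fixes two of the primitives in advance: the distribution $Q$ of the utility shocks and the discount factor $\beta$. There is a good reason for this practice. When the shocks are serially independent, the behavior in the data is summarized by the conditional choice probabilities (CCPs), and every pair $(Q,\beta)$ can be combined with utility flows that reproduce them (Rust (1994), Magnac and Thesmar (2002)). Chiong, Galichon and Shum (2016, hereafter CGS) use convex duality and mass transport to compute these utility flows for essentially any $Q$. They assume that $Q$ is known and that the shocks have no persistence, and they observe that inference on $Q$ would need further restrictions.

This paper shows that their two assumptions can be dropped together. When the shocks are autoregressive, the dependence between choices at distant dates reveals their distribution, although states and actions take only finitely many values. We obtain two sets of results.

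The first concerns the shocks. We take them to be the sum of an i.i.d.\ term and an unknown number of independent vector autoregressions with diagonal coefficient matrices. No distribution is parametrized, although the innovations must have positive analytic densities with exponential moments, and two genericity conditions are imposed. We require a state which can repeat itself and in which the action has no effect on the transition. The state of a new engine in Rust (1987) is an example. Theorem~\ref{thm:shocks} shows that, for almost all payoffs, panels of unbounded length identify the number of autoregressions, their coefficients, and the distributions of all the components up to a common scale. The theorem leaves out binary choice with one autoregression plus an i.i.d.\ term. When the i.i.d.\ term is known to be absent, it covers any number of actions and autoregressions, and needs no restriction on payoffs beyond the two genericity conditions. The social surplus function and its conjugate, which are inputs in CGS, thus become identified objects.

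The second set of results concerns preferences. Suppose that every state can be reached from the special state, and that in each state all actions but one can lead back to it. Then the utility flows, normalized by a benchmark action, are identified once $\beta$ is given. If the shocks have two time scales, they are identified even when $\beta$ is unknown (Theorem~\ref{thm:flows}), and $\beta$ solves an explicit system of equations (Theorem~\ref{thm:beta}). In Rust's model, this system pins down $\beta$ exactly when operating costs vary with mileage.

The existing literature reaches these objects by other routes. With serially independent shocks and finitely many states, an unknown $Q$ leads to set identification (Norets and Tang (2014), Norets and Shimizu (2022)). Point identification of $Q$ has relied on continuous observed variables (Blevins (2014), Buchholz, Shum and Xu (2021)). The discount factor has been recovered, for known $Q$, from restrictions on payoffs or from nonstationarity.\footnote{See Magnac and Thesmar (2002), Komarova, Sanches, Silva Junior and Srisuma (2018), Abbring and Daljord (2020), Hao, Kasahara and Shimotsu (2026), and Liu and Lin (2026).} The work closest to ours allows for persistent unobservables. Kasahara and Shimotsu (2009) and Connault (2014) treat hidden states with finitely many values. Hu and Shum (2012) allow a continuous hidden state, but their injectivity conditions then call for continuous observables.\footnote{Bunting (2023) identifies continuous permanent heterogeneity using continuous covariates. Berry and Compiani (2023) use instruments to obtain identified sets. Norets (2009) and Reich (2018) estimate parametric models with serially correlated shocks. For Gaussian autoregressions observed through signs or rounded values, see Kedem (1980) and R\'asonyi (2016).} We know of no earlier nonparametric point identification of a continuous shock process in a dynamic choice model with finitely many observed states and actions.

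Our argument borrows several ideas. Comparing two hidden Markov models through linear functionals of observed histories goes back to Blackwell and Koopmans (1957). Appell polynomials are a standard tool for non-Gaussian linear processes (Avram and Taqqu (1987)). Fox, Kim, Ryan and Bajari (2012) identify a distribution from nonvanishing derivatives at one point, and Allen and Rehbeck (2019, 2020) exploit the symmetry of the derivatives of the surplus function. In those papers, derivatives are taken with respect to observed continuous regressors. Here there are no such regressors, and the fading effect of past shocks takes their place.

Section 2 sets out the model. Section 3 states the identification results, in two steps. Section 4 applies them to bus engine replacement, and Section 5 concludes. Background results and all proofs are in the Appendix.

\section{Basic Model}

\subsection{The framework}

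The observed state $x$ lies in a finite set $\X$, and the action $y$ lies in $\Y=\{0,1,\dots,D\}$, with $D\geq1$. Given $(x_t,y_t)$, the next state is drawn from row $x_t$ of a transition matrix $P_{y_t}$, independently of the past and of the shocks. As usual, these matrices are treated as known. The agent has an infinite horizon, a discount factor $\beta\in[0,1)$, and the single-period utility
\[
u_y(x)+\varepsilon_y .
\]
We measure shocks relative to action $0$, so that $\varepsilon_0=0$. Following CGS, we also fix $u_0=0$.\footnote{This restriction cannot be tested. With $k=(I-\beta P_0)^{-1}u_0$, the flows $u_y+\beta P_yk-k$ give the same behavior as $u_y$, and vanish for $y=0$. It can nevertheless matter for counterfactuals; see Norets and Tang (2014).} Throughout, a vector in $\R^D$ is given a zeroth coordinate equal to zero. We write $u_y\in\R^{\X}$ for the flows of one action, and $u(x)\in\R^D$ for the flows in one state.

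In place of conditional independence, we make the following assumption.

\begin{assumption}[Autoregressive Shocks]\label{ass:shocks}
For some $J\geq1$, the shocks $\varepsilon_t\in\R^D$ satisfy
\begin{equation}\label{eq:shocks}
\varepsilon_t=\nu_t+\eta^1_t+\dots+\eta^J_t,\qquad \eta^m_{t+1}=R_m\eta^m_t+\xi^m_{t+1},
\end{equation}
where $R_m=\operatorname{diag}(\rho_{m,1},\dots,\rho_{m,D})$ and $1>\rho_{1,y}>\dots>\rho_{J,y}>0$ for each $y\ge 1$. The sequences $(\nu_t),(\xi^1_t),\dots,(\xi^J_t)$ are i.i.d.\ with mean zero, independent of each other and of the initial condition. Each $\xi^m_t$ has a positive smooth density $f_m$ such that, for some $c,C>0$ and all multi-indices $\alpha$,
\begin{equation}\label{eq:analytic}
\int e^{c|\xi|}\,|\partial^\alpha f_m(\xi)|\,d\xi\leq C^{|\alpha|+1}\alpha! .
\end{equation}
\end{assumption}

The law of $\nu$ is otherwise arbitrary, and $\nu=0$ is allowed. Each component may be correlated across actions. Condition \eqref{eq:analytic} holds for normal, logistic and extreme value densities. It also holds for any law with an exponential moment once an arbitrarily small normal noise is added. Since the autoregressions may have arbitrarily small variance, every model with i.i.d.\ shocks is a limit of models in this class.

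We stack the autoregressions in a vector $\eta\in\R^d$, with $d=JD$, so that $\eta_{t+1}=R\eta_t+\xi_{t+1}$. Its coordinates are indexed by $i=(m,y)$, and $y(i)$ denotes the action to which $i$ belongs. Let
\[
\sigma(\eta)=\eta^1+\dots+\eta^J,\qquad Kg(\eta)=\E\, g(R\eta+\xi),
\]
where the expectation is over $\xi$. Elsewhere, unless stated otherwise, expectations over $\eta$ use its stationary law, whose density we call $q$.

The agent observes $(x_t,\eta_t,\nu_t)$. The choice-specific value functions $v_y$ and the ex-ante value function $V$ solve
\begin{equation}\label{eq:bellman}
v_y=u_y+\sigma_y+\beta P_yKV,\qquad V(x,\eta)=\E_\nu\max_{y\in\Y}\{v_y(x,\eta)+\nu_y\}.
\end{equation}
Here $P_y$ acts on $x$ and $K$ acts on $\eta$. We write $a_y=v_y-v_0$, and let $p_y(x,\eta)$ be the probability that $y$ is chosen given $(x,\eta)$. These CCPs are not observed, because $\eta$ is not.

\begin{assumption}[Transitions]\label{ass:trans}
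(i) There is a state $x^*$ such that $P_y(x^*,\cdot)$ does not depend on $y$, and $P_y(x^*,x^*)>0$.

(ii) Every state can be reached from $x^*$. In every state $x$, all actions except at most one satisfy $P_y(x,x^*)>0$.
\end{assumption}

We call $x^*$ the \emph{neutral state}. Replacement models typically have one, since replacing a new machine leads to the same future as keeping it. Part (ii) is needed only in the second step of the analysis.

\subsection{The social surplus function}

For $w\in\R^D$, define
\[
\G(w)=\E\max_{y\in\Y}(w_y+\varepsilon_y),\qquad \G_\nu(w)=\E\max_{y\in\Y}(w_y+\nu_y).
\]
We use the following known result. If a shock vector has a finite mean and a positive density, then its social surplus function is differentiable, the gradient is the vector of probabilities of actions $1,\dots,D$, and this gradient is one-to-one on $\R^D$.\footnote{See Hotz and Miller (1993, Proposition 1), or Proposition 1 and Theorems 2 and 3 in the arXiv version of CGS.} This always applies to $\G$.

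In the neutral state, continuation values cancel and the choice is static. From now on, put
\[
w=u(x^*),\qquad p^*_y(\eta)=p_y(x^*,\eta).
\]
For almost every $\eta$, we have
\begin{equation}\label{eq:wdz}
p^*_{y(i)}(\eta)=\frac{\partial}{\partial\eta_i}\,\G_\nu(w+\sigma(\eta)).
\end{equation}

\begin{assumption}[Genericity]\label{ass:generic}
(i) The $d$ numbers $\log\rho_i$ are linearly independent over the rationals.

(ii) For each $i$, there is an action $z$ with $\E[\eta_i\,p^*_z(\eta)]\neq0$.
\end{assumption}

Part (i) holds for almost all coefficients, and always when $d=1$. Part (ii) holds for almost all $w$, by Proposition~\ref{prop:null} below. It holds for every $w$ if the coordinates of $\eta$ are independent, because $\E[p^*_{y(i)}\mid\eta_i]$ is then nondecreasing and not constant. In particular, it is automatic in binary choice.

\subsection{Observational equivalence}

A \emph{model} $M$ consists of $u$, $\beta$, $J$, $R$, the laws of $\nu,\xi^1,\dots,\xi^J$, and a law for $(x_0,\eta_0)$ under which $x_0=x^*$ has positive probability. The initial law is otherwise unknown and unrestricted. All models are required to satisfy Assumptions \ref{ass:shocks} and \ref{ass:generic}.

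\begin{definition}[Observational Equivalence]
Two models with the same transition matrices are observationally equivalent if they give the same distribution to $(x_t,y_t)_{t\leq T}$ for every $T$.
\end{definition}

Multiplying all utility flows and all shocks by one positive constant, which we call \emph{rescaling}, gives an equivalent model. Objects belonging to a second model $\tilde M$ carry a tilde.

\section{Identification}

\subsection{First step: the shock process}

A displacement of $\eta$ that occurred $k$ periods ago acts today as a shift of order $\rho_i^k$ in coordinate $i$. Correlations at long lags therefore contain derivatives of choice probabilities. To make this precise, define
\begin{equation}\label{eq:appell}
\ell_\alpha(g)=\partial_\zeta^\alpha\,\E\,g(\eta+\zeta)\Big|_{\zeta=0},\qquad
\frac{e^{s\cdot\eta}}{\E\, e^{s\cdot\eta}}=\sum_{\alpha\in\mathbb{N}^d}H_\alpha(\eta)\frac{s^\alpha}{\alpha!}.
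\end{equation}
The $H_\alpha$ are the Appell polynomials of $\eta$. With $e_i$ the $i$-th unit multi-index, we have $H_0=1$ and $H_{e_i}=\eta_i$, and we abbreviate $\ell_{e_i}$ to $\ell_i$. Writing $\rho^\alpha=\prod_i\rho_i^{\alpha_i}$, Lemma~\ref{lem:expansion} in the Appendix gives the asymptotic expansion
\begin{equation}\label{eq:series}
K^kg\sim\sum_\alpha(\rho^\alpha)^k\,\ell_\alpha(g)\,\frac{H_\alpha}{\alpha!}\qquad(k\to\infty).
\end{equation}
We never need this series to converge.

\begin{example}[One autoregression]
Let $J=D=1$ and $\nu=0$. Consider an agent with stationary shocks who remains at $x^*$, and let $\pi=\E\,y_t$. Applying \eqref{eq:series} at each of two lags gives
\[
\lim_{j\to\infty}\lim_{k\to\infty}
\frac{\E[(y_{-j}-\pi)\,y_0\,(y_k-\pi)]}{\E[(y_{-j}-\pi)(y_k-\pi)]}
=\ell_1(\eta\, p^*_1)=\pi-w\,q(-w).
\]
Choices at three dates thus reveal $wq(-w)$, the response of the choice probability to a proportional change in the payoff. No change in the payoff is ever observed.\hfill$\blacksquare$
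\end{example}

The difficulty is that each term of \eqref{eq:series} is a product of two unknown factors. The data determine each $\ell_\alpha$ only up to a multiplicative constant, and there are infinitely many such constants. We remove them by using the fact that choice probabilities form a gradient, as in \eqref{eq:wdz}. This links derivatives of successive orders, and leaves only the scale of utility undetermined.

When an i.i.d.\ term is allowed, the argument needs certain coefficients to be nonzero. Let $\mathcal{N}$ be the set of $w\in\R^D$ at which at least one of the functions
\[
\partial^\gamma\G(w)\quad(\gamma\in\mathbb{N}^D,\ \gamma\neq0),\qquad
b_\alpha(w)=\E\big[H_\alpha(\eta)\one\{w+\varepsilon\leq0\}\big]\quad(\alpha\in\mathbb{N}^d)
\]
vanishes. This set depends only on the shock process.

\begin{proposition}\label{prop:null}
Under Assumption \ref{ass:shocks}, the set $\mathcal{N}$ has Lebesgue measure zero. If $D=1$, it is at most countable.
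\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:shocks}
Let Assumption \ref{ass:trans}(i) hold. Let $M$ and $\tilde M$ be observationally equivalent models, both satisfying Assumptions \ref{ass:shocks} and \ref{ass:generic}. Suppose that one of the following holds:

(a) in $M$, we have $JD\geq2$ and $u(x^*)\notin\mathcal{N}$;

(b) $\nu=0$ in both models.

\noindent Then $\tilde J=J$ and $\tilde R=R$. After rescaling $\tilde M$, each of $\nu,\xi^1,\dots,\xi^J$ has the same distribution in the two models, and $\tilde u(x^*)=u(x^*)$.
\end{theorem}

The theorem uses only spells spent at $x^*$, so it also applies to repeated static choice. The two models may have different discount factors and different initial laws. In case (a), the competing model may have any number of components, and its payoffs need not avoid its own exceptional set.\footnote{If $\tilde J\leq J$, then Assumption \ref{ass:generic}(i) need not be imposed on $\tilde M$, as it follows from observational equivalence; see the proof of Lemma~\ref{lem:first}. In binary choice with $J$ known, the competing model therefore needs only Assumption \ref{ass:shocks}.}

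\subsection{Second step: utility flows and the discount factor}

We say that the shocks have \emph{two time scales} if $J\geq2$, or if $\nu$ has a positive density.

\begin{theorem}\label{thm:flows}
Maintain the hypotheses and the rescaling of Theorem \ref{thm:shocks}, and add Assumption \ref{ass:trans}(ii). Then $\tilde p_y(x,\eta)=p_y(x,\eta)$ for all $x,y$ and almost all $\eta$. Moreover:

(i) if $\tilde\beta=\beta$, then $\tilde u=u$;

(ii) if the shocks have two time scales, then $\tilde u=u$, whatever the two discount factors.
\end{theorem}

Part (i) is a Hotz--Miller inversion result which requires neither conditional independence nor a known distribution. To understand part (ii), suppose that the slow component of a shock is large and positive, while the fast component is equally large and negative. The two cancel today. From tomorrow on, the slow one dominates for a long time, so the agent knows which action she will take. Her continuation value is then that of a constant policy, as the next result shows.

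\begin{proposition}\label{prop:limit}
Let Assumption \ref{ass:shocks} hold. Let $y\in\Y$ and $\theta\in\R^d$ satisfy $\sigma_y(R^t\theta)>\sigma_z(R^t\theta)$ for all $z\neq y$ and all $t\geq1$. Then, for every $x$, $\eta$ and $z$,
\[
\lim_{L\to\infty}\big[a_z(x,\eta+L\theta)-\sigma_z(\eta+L\theta)\big]=W^y_z(x),
\]
where
\begin{equation}\label{eq:W}
W^y_z=u_z+\beta(P_z-P_0)(I-\beta P_y)^{-1}u_y .
\end{equation}
\end{proposition}

With two time scales, each $W^y(x)$ can be recovered by a static inversion of choice probabilities, which is the mass transport problem of CGS. Taking $y=0$ gives the utility flows. The other values of $y$ restrict $\beta$.

\begin{theorem}\label{thm:beta}
Maintain the hypotheses of Theorem \ref{thm:flows}(ii). If $\tilde\beta\neq\beta$, then
\begin{equation}\label{eq:beta}
(P_z-P_0)(I-\tilde\beta P_y)^{-1}(I-\beta P_y)^{-1}u_y=0\qquad\text{for all }y,z\geq1 .
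\end{equation}
In particular, $\tilde\beta=\beta$ in each of the following cases:

(i) all rows of $P_0$ are equal, and $P_yu_y$ is not constant across states for some $y$;

(ii) the matrix which stacks $P_1-P_0,\dots,P_D-P_0$ vertically has rank at least two, and $u_1$ lies outside a Lebesgue null subset of $\R^{\X}$ that depends only on $\beta$ and the transition matrices.
\end{theorem}

Abbring and Daljord (2020) learn about $\beta$ from an observed variable which shifts future payoffs but not current ones. When $J\ge2$, the additive structure \eqref{eq:shocks} supplies such a variable: the division of today's shock between its components. This variable is hidden, but the first step recovers its effect on choices. The requirement of two time scales cannot simply be dropped.

\begin{proposition}\label{prop:one}
If $J=D=1$, $\nu=0$ and $\beta\rho_1<1/2$, then the model is observationally equivalent to one with the same shocks and $\tilde\beta=0$.
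\end{proposition}

\section{Application: Bus Engine Replacement}

Consider the version of Rust's (1987) model estimated in CGS. Mileage takes the values $0,1,\dots,29$. We label replacement as action $0$, and keeping the engine as action $1$. If the engine is kept, mileage stays put with probability $0.7405$ and otherwise rises by one unit; we take the top state to be absorbing under this action. After a replacement, the next state is $0$ with probability $0.7405$, and is $1$ otherwise.

Every row of $P_0$ thus equals $P_1(0,\cdot)$, and Assumption \ref{ass:trans} holds with $x^*=0$. Suppose that the shock contains at least two autoregressions. This is the case if, for instance, operating costs and replacement costs each have their own persistent shock.

\begin{corollary}\label{cor:rust}
In this model, let Assumptions \ref{ass:shocks} and \ref{ass:generic}(i) hold with $J\geq2$, and let $u_1(0)$ lie outside the countable set $\mathcal{N}$. Among all models satisfying these two assumptions, the shock process and $u_1$ are identified up to a common scale. The discount factor is identified if and only if $u_1$ is not constant in mileage.
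\end{corollary}

With i.i.d.\ shocks, the same model identifies neither $Q$ nor $\beta$. The corollary is, however, a statement about the population. Rust's sample contains no replacements at low mileage, so the correlations used in our proof could not be estimated from it.

\section{Conclusion}

The nonidentification of the shock distribution and the discount factor in finite-state dynamic discrete choice depends on serial independence. In the class studied here, persistent components of arbitrarily small variance make both of them identified. The reason is the property which underlies the duality in CGS: choice probabilities are the gradient of a social surplus function.

Several questions remain. We have not treated models without a neutral state, shocks whose law depends on the state, or coefficients that violate Assumption \ref{ass:generic}(i), such as a common coefficient for several actions. Binary choice with one autoregression and an i.i.d.\ term is not covered. Neither is the discount factor in multinomial choice with a single time scale. Finally, the proofs use long lags and extreme values of the hidden state, and we make no claim about the precision attainable in finite samples.

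\appendix

\section{Background results}

Throughout the Appendix, $g$ and $\tilde g$ denote measurable functions of at most polynomial growth, and $\bar\rho=\max_i\rho_i$.

\subsection{Smoothness}

The density of $\xi$ is the product of the $f_m$, so it satisfies a bound of the form \eqref{eq:analytic}. The stationary law of $\eta$ is that of $\sum_{j\geq0}R^j\xi_j$. By Jensen's inequality,
\[
\E\, e^{c|\eta|}\leq(\E\, e^{c|\xi|})^{1/(1-\bar\rho)}<\infty .
\]
The density $q$ is the convolution of the density of $\xi$ with the law of $R\eta$. Hence it is positive and also satisfies \eqref{eq:analytic}, with another constant. We use three consequences.

First, $Kg$ and $\zeta\mapsto\E\,g(\eta+\zeta)$ are real analytic, as one sees by differentiating the densities. In particular, $\G$ is real analytic.

Second, $q$ is a Schwartz function and $\ell_\alpha(g)=(-1)^{|\alpha|}\int g\,\partial^\alpha q$. So $\ell_\alpha$ extends to tempered distributions, and $\ell_\alpha(\partial_ig)=\ell_{\alpha+e_i}(g)$.

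Third, the Fourier transform of $gq$ is real analytic. The measure with density $gq$ is therefore determined, among measures with an exponential moment, by its moments or by its transform near zero.

\subsection{The substitution matrix}

Let $\pi_z(w)$ be the probability that $z$ maximizes $w_z+\varepsilon_z$. Put $S_{yz}=\partial\pi_z(w)/\partial w_y$, for $y\geq1$ and $z\in\Y$. Since $\E\,p^*_z(\eta+\zeta)=\pi_z(w+\sigma(\zeta))$, we have
\begin{equation}\label{eq:S}
\ell_i(p^*_z)=S_{y(i),z}.
\end{equation}
Raising $w_y$ by a small $t>0$ transfers from any $z\neq y$ to $y$ a slab of shocks of width proportional to $t$, and transfers nothing to $z$. The density of $\varepsilon$ is positive and continuous, so $S_{yz}<0$ for $z\neq y$. Each row of $S$ sums to zero, so $S_{yy}>0$. The block $(S_{yz})_{y,z\geq1}$ is the Hessian of $\G$, and is symmetric. It is strictly diagonally dominant because $S_{y0}<0$, and is therefore invertible.

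\subsection{The dynamic program}

For a vector indexed by $\X$, let $\osc$ denote its largest entry minus its smallest entry.

\begin{lemma}\label{lem:dp}
Equation \eqref{eq:bellman} has a unique solution $V$ of linear growth. It is Lipschitz in $\eta$, and $\osc V(\cdot,\eta)$ is bounded. For almost all $\eta$, ties have probability zero and $\nabla V=\sum_yp_y\nabla v_y$. Each $p_y(x,\cdot)$ is positive on a set of positive measure.
\end{lemma}

\begin{proof}
For large $A$, the Bellman operator is a contraction in the supremum norm with weight $A+|\eta|$. It preserves the closed set of functions with Lipschitz constant at most $\sqrt J/(1-\beta)$ and with $\osc V\leq2\max|u|/(1-\beta)$. This proves the first two statements.

It follows that $a_y-\sigma_y$ is bounded and analytic in $\eta$. For fixed $\nu$ and $y\neq z$, the function $v_y+\nu_y-v_z-\nu_z$ is then analytic and unbounded, so its zero set is null. Fubini's theorem gives the claim about ties. At any $\eta$ where ties have probability zero, dominated convergence gives the formula for $\nabla V$. Finally, $p_y>0$ whenever $\sigma_y-\sigma_z$ is large enough for all $z\neq y$.
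\end{proof}

\subsection{Expansion at long lags}

By stationarity, $\E\, e^{s\cdot\eta}=\E\, e^{Rs\cdot\eta}\,\E\, e^{s\cdot\xi}$ for small $s$, and $\E\,Kg(\eta+\zeta)=\E\,g(\eta+R\zeta)$. Definition \eqref{eq:appell} also gives $\E H_\alpha(\eta+\zeta)=\zeta^\alpha$. Hence
\begin{equation}\label{eq:eigen}
KH_\alpha=\rho^\alpha H_\alpha,\qquad \ell_\alpha(Kg)=\rho^\alpha\ell_\alpha(g),\qquad \ell_\gamma(H_\alpha)=\alpha!\,\one\{\gamma=\alpha\}.
\end{equation}
For $\alpha\neq0$, the polynomial $H_\alpha$ equals $\eta^\alpha-\E\,\eta^\alpha$ plus a polynomial of lower degree whose coefficients involve only moments of order less than $|\alpha|$.

\begin{lemma}\label{lem:expansion}
For every $g$ and $n\geq0$, there is a constant $C$ such that, for all $k\geq1$ and all $\eta$,
\[
\Big|K^kg(\eta)-\sum_{|\alpha|\leq n}(\rho^\alpha)^k\ell_\alpha(g)\frac{H_\alpha(\eta)}{\alpha!}\Big|\leq C\bar\rho^{\,k(n+1)}(1+|\eta|)^C .
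\]
\end{lemma}

\begin{proof}
Write $\phi=K^kg$. Then $\phi(\eta)=F_k(R^k\eta)$, where $F_k(\zeta)=\E\,g(\zeta+\sum_{j<k}R^j\xi_j)$. Differentiating the density of $\xi_0$ shows that each derivative of $F_k$ is bounded by a polynomial, uniformly in $k$. So the derivatives of $\phi$ of order $n+1$ are bounded by $\bar\rho^{\,k(n+1)}$ times a fixed polynomial.

Let $\tau$ be the Taylor polynomial of $\phi$ of degree $n$ at zero. Then $\phi-\tau$ and its derivatives up to order $n$ obey a bound of the same form. In particular, for $|\alpha|\leq n$,
\[
\ell_\alpha(\phi-\tau)=\E\,\partial^\alpha(\phi-\tau)=O(\bar\rho^{\,k(n+1)}).
\]
By \eqref{eq:eigen}, the map $\Pi\phi=\sum_{|\alpha|\leq n}\ell_\alpha(\phi)H_\alpha/\alpha!$ fixes polynomials of degree at most $n$, and $\Pi\phi$ is the sum in the statement. The result follows from $\phi-\Pi\phi=(\phi-\tau)-\Pi(\phi-\tau)$.
\end{proof}

\section{Proofs}

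We write $\varphi$, $\varphi_\nu$ and $\varphi_m$ for the characteristic functions of $\varepsilon$, $\nu$ and $\eta^m$. Thus $\varphi=\varphi_\nu\prod_m\varphi_m$.

\begin{proof}[Proof of Proposition \ref{prop:null}]
The functions $\partial^\gamma\G$ are analytic. So are the $b_\alpha$. Indeed, $b_\alpha(w+\sigma(\zeta))=\E[H_\alpha(\eta)p^*_0(\eta+\zeta)]$, and $H_\alpha(\eta)$ is a polynomial in $\eta+\zeta$ and $\zeta$. There are countably many of these functions, so it suffices to show that none vanishes identically.

The function $w\mapsto b_\alpha(-w)$ is the distribution function of the signed measure $B\mapsto\E[H_\alpha(\eta)\one\{\varepsilon\in B\}]$. By independence, $H_\alpha$ is a product of nonzero polynomials $H^m(\eta^m)$. The Fourier transform of this measure is therefore
\[
\varphi_\nu(\omega)\prod_m\E\big[H^m(\eta^m)e^{\mathrm{i}\omega\cdot\eta^m}\big].
\]
The first factor is nonzero near the origin. Each of the others is analytic, and is the transform of a nonzero measure. So the product is not identically zero, and $b_\alpha\not\equiv0$.

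If $\partial^\gamma\G\equiv0$ for some $\gamma\neq0$, then $\partial^\gamma b_0\equiv0$, because $b_0=1-\sum_{y\geq1}\partial_y\G$. Then $\partial^\gamma$ annihilates the density of $\varepsilon$, so $\omega^\gamma\varphi(\omega)\equiv0$. This is false near the origin.
\end{proof}

\subsection*{Comparing two equivalent models}

In the next two lemmas, Assumption \ref{ass:trans}(i) holds, and $M$ and $\tilde M$ are observationally equivalent.

A \emph{path} is a sequence $h=(x_0,y_0,\dots,x_{t-1},y_{t-1},x_t)$, with $t\geq0$, which starts at $x_0=x^*$ and has $P_{y_j}(x_j,x_{j+1})>0$ for all $j<t$. It is a \emph{loop} if $x_t=x^*$. With $(\eta_j)$ the stationary process, define
\[
\mu_h(g)=\E\Big[g(\eta_t)\prod_{j<t}p_{y_j}(x_j,\eta_j)\Big].
\]
This is a measure dominated by the stationary law. We write
\[
g\approx\tilde g\quad\text{if}\quad\mu_h(g)=\tilde\mu_h(\tilde g)\text{ for every loop }h .
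\]
The left side is always read in $M$, and the right side in $\tilde M$. The relation is preserved by linear combinations. The loop of length zero shows that it implies $\E\,g=\tilde\E\,\tilde g$. We call $g$ \emph{visible} if $\mu_h(g)\neq0$ for some loop.

\begin{lemma}\label{lem:rules}
We have $1\approx1$. If $g\approx\tilde g$, then $p^*_zKg\approx\tilde p^*_z\tilde K\tilde g$ for every $z$, and for every $\lambda>0$,
\begin{equation}\label{eq:match}
\sum_{\alpha:\,\rho^\alpha=\lambda}\ell_\alpha(g)\frac{H_\alpha}{\alpha!}\ \approx\sum_{\alpha:\,\tilde\rho^\alpha=\lambda}\tilde\ell_\alpha(\tilde g)\frac{\tilde H_\alpha}{\alpha!}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $x_0=x^*$. Consider the event that the state stays at $x^*$ until date $k$, and that states and actions then follow $h$. Divide its probability by $P_0(x^*,x^*)^k$ and by the transition probabilities along $h$. Because $x^*$ is neutral, the result is the mean of $K^k\phi_h(\eta_0)$ under the initial law given $x_0=x^*$, where
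\[
\phi_h(\eta)=\E\Big[\prod_{j<t}p_{y_j}(x_j,\eta_j)\Bigm|\eta_0=\eta\Big].
\]
By Lemma \ref{lem:expansion} and bounded convergence, this tends to $\mu_h(1)$ as $k\to\infty$. So $\mu_h(1)$ is determined by the data, which proves $1\approx1$.

Appending $(z,x^*)$ to a loop $h$ gives a loop $h'$ with $\mu_{h'}(g)=\mu_h(p^*_zKg)$. This proves the second claim. Summing over $z$ and iterating gives $K^kg\approx\tilde K^k\tilde g$ for all $k$.

Now fix $h$ and $\lambda$. Apply Lemma \ref{lem:expansion} in both models, with $n$ so large that the $(n+1)$-th power of every autoregressive coefficient is below $\lambda$. We find that a finite linear combination of geometric sequences in $k$ is $o(\lambda^k)$. The total coefficient of each ratio that is at least $\lambda$ must then vanish. For the ratio $\lambda$, this is \eqref{eq:match}.
\end{proof}

\begin{lemma}\label{lem:first}
We have $\tilde J=J$ and $\tilde R=R$. Whenever $g\approx\tilde g$,
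\begin{equation}\label{eq:single}
\ell_\alpha(g)H_\alpha\approx\tilde\ell_\alpha(\tilde g)\tilde H_\alpha\qquad\text{for all }\alpha .
\end{equation}
After rescaling $\tilde M$, we also have $\tilde S=S$, $\eta_i\approx\eta_i$, and $\ell_i(g)=\tilde\ell_i(\tilde g)$ whenever $g\approx\tilde g$.
\end{lemma}

\begin{proof}
For $h=(x^*,z,x^*)$, we have $\mu_h(\eta_i)=\rho_i\E[\eta_ip^*_z]$. So $\eta_i$ is visible, by Assumption \ref{ass:generic}(ii). By Assumption \ref{ass:generic}(i), the numbers $\rho^\alpha$ are distinct.

Apply \eqref{eq:match} to $p^*_y\approx\tilde p^*_y$, with $y=y(i)$ and $\lambda=\rho_i$. The left side is $S_{yy}\eta_i$, which is visible. So the sum on the right is not empty, and $\rho_i$ is a product of powers of the $\tilde\rho_j$. (If $\tilde J\leq J$, this already forces the $\log\tilde\rho_j$ to be linearly independent over the rationals.) Symmetrically, each $\tilde\rho_j$ is a product of powers of the $\rho_i$. No $\rho_i$ is a product of two or more factors drawn from $\rho_1,\dots,\rho_d$. Hence each $\rho_i$ equals some $\tilde\rho_j$, and conversely.

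Thus $\tilde J=J$. For the moment, index the coordinates of $\tilde M$ so that $\tilde\rho_i=\rho_i$, and let $\tilde y(i)$ be the action to which $i$ belongs in $\tilde M$. Equation \eqref{eq:match} now becomes \eqref{eq:single}.

We record a consequence of \eqref{eq:single}. Suppose that $H_\alpha$ is visible, and that $\ell_\alpha(p^*_z)\neq0$ for some $z$. Then there is $c_\alpha\neq0$ such that
\begin{equation}\label{eq:c}
H_\alpha\approx c_\alpha\tilde H_\alpha,\qquad\text{and}\qquad\tilde\ell_\alpha(\tilde g)=c_\alpha\ell_\alpha(g)\ \text{ whenever }g\approx\tilde g .
\end{equation}
The first relation is \eqref{eq:single} for $g=p^*_z$. The second follows by evaluating \eqref{eq:single} on a loop with $\mu_h(H_\alpha)\neq0$.

Take $\alpha=e_i$. By \eqref{eq:S} and \eqref{eq:c}, $\tilde S_{\tilde y(i),z}=c_{e_i}S_{y(i),z}$ for all $z\in\Y$. Each row of $S$ or $\tilde S$ has one positive entry and $D$ negative entries. If $D\geq2$, this forces $c_{e_i}>0$ and $\tilde y(i)=y(i)$. If $D=1$, then $\tilde y(i)=y(i)=1$, and again $c_{e_i}>0$. Each action therefore has the same coefficients in both models. By their ordering in Assumption \ref{ass:shocks}, our indexing of $\tilde M$ is the original one, and $\tilde R=R$.

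The constant $c_{e_i}$ equals $\tilde S_{yy}/S_{yy}$ for $y=y(i)$; call it $c(y)$. For distinct $y,z\geq1$, the symmetry of both Hessians gives $c(y)S_{yz}=c(z)S_{yz}$. Since $S_{yz}\neq0$, all the $c(y)$ are equal. Rescaling $\tilde M$ by their common value makes every $c_{e_i}$ equal to one.
\end{proof}

From now on, $\tilde M$ is rescaled in this way. By Lemma \ref{lem:rules} and \eqref{eq:eigen},
\begin{equation}\label{eq:mult}
H_\alpha\approx\tilde H_\alpha\quad\Longrightarrow\quad p^*_zH_\alpha\approx\tilde p^*_z\tilde H_\alpha\quad\text{for all }z .
\end{equation}
In particular, $\eta_ip^*_z\approx\eta_i\tilde p^*_z$.

\begin{proof}[Proof of Theorem \ref{thm:shocks}, case (a)]
\textbf{First step: removing the constants.} Since $w\notin\mathcal{N}$, every $H_\alpha$ is visible: the loop $h=(x^*,0,x^*)$ gives $\mu_h(H_\alpha)=\rho^\alpha b_\alpha(w)$. Also, for $y\geq1$, the number $\ell_\alpha(p^*_y)$ is a partial derivative of $\G$ at $w$ of order $|\alpha|+1$, and so is nonzero. Hence \eqref{eq:c} holds for every $\alpha$, with $c_0=c_{e_i}=1$.

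Since $d\geq2$, we can take two indices $i\neq j$. By \eqref{eq:wdz}, the following identities hold in the sense of distributions:
\[
\partial_jp^*_{y(i)}=\partial_ip^*_{y(j)},\qquad
\partial_j\big(\eta_jp^*_{y(i)}\big)-\partial_i\big(\eta_jp^*_{y(j)}\big)=p^*_{y(i)} .
\]
Applying $\ell_\gamma$, for any $\gamma\in\mathbb{N}^d$, gives
\begin{align}
\ell_{\gamma+e_j}\big(p^*_{y(i)}\big)&=\ell_{\gamma+e_i}\big(p^*_{y(j)}\big),\label{eq:sym1}\\
\ell_{\gamma+e_j}\big(\eta_jp^*_{y(i)}\big)-\ell_{\gamma+e_i}\big(\eta_jp^*_{y(j)}\big)&=\ell_\gamma\big(p^*_{y(i)}\big).\label{eq:sym2}
\end{align}
The same equations hold in $\tilde M$. By \eqref{eq:c}, each term there is the corresponding term here multiplied by its constant $c_\alpha$.

Both sides of \eqref{eq:sym1} are nonzero, so $c_{\gamma+e_j}=c_{\gamma+e_i}$ for all $\gamma$ and all $i\neq j$. Hence $c_\alpha$ depends only on $|\alpha|$. The right side of \eqref{eq:sym2} is nonzero, so the constant for degree $|\gamma|+1$ equals the constant for degree $|\gamma|$. Therefore $c_\alpha=1$ for all $\alpha$.

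\textbf{Second step: recovering the distributions.} We now have $\ell_\alpha(g)=\tilde\ell_\alpha(\tilde g)$ for all $\alpha$ whenever $g\approx\tilde g$. By analyticity,
\[
\E\,g(\eta+\zeta)=\tilde\E\,\tilde g(\eta+\zeta)\qquad\text{for all }\zeta\in\R^d .
\]
Take $g=p^*_0$. The left side is $\Pr(w+\varepsilon+\sigma(\zeta)\leq0)$, so $w+\varepsilon$ has the same law in both models. The shocks have mean zero. Hence $\tilde w=w$ and $\tilde\varphi=\varphi$.

Next take $g=\eta_ip^*_0$, with $i=(m,y)$, and subtract $\zeta_i$ times the previous identity. This shows that the signed measure $B\mapsto\E[\eta_i\one\{\varepsilon\in B\}]$ is the same in both models. By independence of the components, its Fourier transform near the origin is
\[
-\mathrm{i}\,\varphi(\omega)\,\partial_y\log\varphi_m(\omega).
\]
So $\log\varphi_m$ and $\log\tilde\varphi_m$ have the same gradient near zero, and both vanish at zero. By analyticity, $\tilde\varphi_m=\varphi_m$ everywhere.

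Each $\varphi_m$ is nonzero on a dense open set. The identities $\varphi=\varphi_\nu\prod_m\varphi_m$ and $\varphi_m(\omega)=\varphi_m(R_m\omega)\,\E\, e^{\mathrm{i}\omega\cdot\xi^m}$, together with continuity, then determine the laws of $\nu$ and of each $\xi^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shocks}, case (b)]
Put $s_z=w_z+\sigma_z(\eta)$, so that $s_0=0$. Now $p^*_z$ is the indicator that $s_z$ is maximal.

\textbf{First step: the payoffs at $x^*$.} By \eqref{eq:mult},
\[
\max_zs_z=\sum_zp^*_zs_z\ \approx\ \sum_z\tilde p^*_zs_z=\max_z(\tilde w_z+\sigma_z)+\sum_{z\geq1}(w_z-\tilde w_z)\tilde p^*_z .
\]
Apply $\ell_i$ on the left and $\tilde\ell_i$ on the right, with $y(i)=y$. Lemma \ref{lem:first} gives
\[
\E\,p^*_y=\tilde\E\,\tilde p^*_y+\sum_{z\geq1}S_{yz}(w_z-\tilde w_z).
\]
The two expectations are equal, and the Hessian of $\G$ is invertible. So $\tilde w=w$, and $\tilde p^*_z=p^*_z$ as functions of $\eta$.

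We now prove, by induction on $n$, that $H_\alpha\approx\tilde H_\alpha$ and $\E\,\eta^\alpha=\tilde\E\,\eta^\alpha$ for all $|\alpha|\leq n$. This holds for $n=1$. Let $n\geq2$, and assume it for $n-1$. Then $\tilde H_\alpha=H_\alpha$ for $|\alpha|<n$. By \eqref{eq:mult},
\begin{equation}\label{eq:pieces}
g\approx g\quad\text{for every }g=\sum_zp^*_zr_z\text{ with polynomials }r_z\text{ of degree at most }n-1 .
\end{equation}

\textbf{Second step: the polynomials of degree $n$.} Let $|\alpha|=n$, and write $\alpha=\gamma+e_i$. Put $k_y=\sum_m\gamma_{m,y}$ and $T=\{y\geq1:k_y\geq1\}$. The set $T$ is not empty and does not contain $0$. Define
\[
g=\sum_zp^*_z\prod_{y\in T}(s_z-s_y)^{k_y}=\prod_{y\in T}\Big(\max_{z\notin T}s_z-s_y\Big)_+^{k_y}.
\]
The two expressions agree: both vanish when the best action is in $T$, and otherwise the inner maximum is $\max_zs_z$. The first expression shows that $g\approx g$, by \eqref{eq:pieces}. In the second, the inner maximum does not involve the coordinates on which $\partial^\gamma$ acts. Hence
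\[
\partial^\gamma g=\kappa\sum_{z\notin T}p^*_z,\qquad\kappa=(-1)^{n-1}\prod_{y\in T}k_y! ,
\]
and so
\[
\ell_\alpha(g)=\tilde\ell_\alpha(g)=\kappa\sum_{z\notin T}S_{y(i),z}.
\]
If $y(i)\in T$, the last sum is negative. Otherwise it equals $-\sum_{z\in T}S_{y(i),z}$, which is positive. In either case, \eqref{eq:single} gives $H_\alpha\approx\tilde H_\alpha$.

\textbf{Third step: the moments of order $n$.} For a polynomial $r$ of degree at most $n$, let $\delta(r)=\E\,r-\tilde\E\,r$. This vanishes when the degree is less than $n$. For $|\alpha|=n$, we have $\tilde H_\alpha=H_\alpha+\delta(\eta^\alpha)$. Expanding $r$ in the $H_\alpha$ and using \eqref{eq:mult}, we get $p^*_zr\approx p^*_z\,(r+\delta(r))$.

Now let $r$ have degree at most $n-1$, and put $g=r\max_zs_z$. Then
\[
g\approx g+\sum_{z\geq1}\delta(r\sigma_z)\,p^*_z .
\]
The function $g$ is locally Lipschitz, and $\partial_ig$ has the form in \eqref{eq:pieces}. Therefore
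\[
\ell_i(g)=\E\,\partial_ig=\tilde\E\,\partial_ig=\tilde\ell_i(g).
\]
Lemma \ref{lem:first} then gives $\sum_{z\geq1}S_{yz}\delta(r\sigma_z)=0$ for all $y\geq1$. Hence $\delta(r\sigma_z)=0$ for all $z$.

Consider a monomial of degree $n$. If it involves two or more of the components $\eta^m$, then $\delta$ vanishes on it, by independence and the induction hypothesis. Otherwise it has the form $r\eta_{m,z}$, where $r$ is a monomial in $\eta^m$ of degree $n-1\geq1$. In that case,
\[
\delta(r\eta_{m,z})=\delta(r\sigma_z)-\sum_{m'\neq m}\delta(r\eta_{m',z})=0 .
\]
This completes the induction. The two stationary laws have the same moments and have exponential moments, so they coincide. The laws of the $\xi^m$ follow as in case (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Let $U=(I-\beta P_y)^{-1}u_y$, and define
\[
\psi=V-v_y=\E_\nu\max_z\{v_z-v_y+\nu_z-\nu_y\}.
\]
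By \eqref{eq:bellman}, $V-U=\sigma_y+\beta P_yK(V-U)+\psi$. Put $\phi=\osc(V-U)$. Since $\sigma_y$ does not depend on $x$, we have $\phi\leq\beta K\phi+\osc\psi$. Both $\phi$ and $\osc\psi$ are bounded, by Lemma \ref{lem:dp}. Iterating gives
\[
K\phi(\eta+L\theta)\leq\sum_{t\geq1}\beta^{t-1}\,\E\big[\osc\psi(\cdot,\eta_t+LR^t\theta)\bigm|\eta_0=\eta\big].
\]
Fix $t\geq1$ and $\eta_t$. At the point $\eta_t+LR^t\theta$, we have $v_z-v_y\to-\infty$ in every state and for every $z\neq y$, because $v_z-v_y$ differs from $\sigma_z-\sigma_y$ by a bounded function. Since $\E|\nu|<\infty$, it follows that $\psi\to0$ there. By dominated convergence, $K\phi(\eta+L\theta)\to0$. Finally,
\[
|a_z-\sigma_z-W^y_z|=\beta\,|(P_z-P_0)K(V-U)|\leq K\phi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flows}]
The two models now have the same shock process, and the proof of Theorem \ref{thm:shocks} shows that $H_\alpha\approx H_\alpha$ for all $\alpha$. For every loop $h$, the measures $\mu_h$ and $\tilde\mu_h$ thus have the same moments, and are equal.

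We show that $\tilde p(x,\cdot)=p(x,\cdot)$ by induction on the length of a shortest path $h$ from $x^*$ to $x$. The earlier states on $h$ have already been treated, so $\tilde\mu_h=\mu_h$. This measure has a positive density $q_h$, by Lemma \ref{lem:dp} and the positivity of the $f_m$.

Suppose that $P_y(x,x^*)>0$. Appending $(y,x^*)$ to $h$ gives a loop. So the measures with densities $q_hp_y(x,\cdot)$ and $q_h\tilde p_y(x,\cdot)$ have the same image under the transition $\eta\mapsto R\eta+\xi$. The matrix $R$ is invertible, and the characteristic function of $\xi$ is nonzero near the origin. The two measures therefore have the same Fourier transform near the origin, and are equal. Hence $\tilde p_y(x,\cdot)=p_y(x,\cdot)$ almost everywhere. At most one action remains, and its probability is determined by adding up.

(i) Let $\tilde\beta=\beta$, and put $\Delta=\tilde V-V$. Lemma \ref{lem:dp} gives, almost everywhere,
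\[
\nabla\Delta=\beta\sum_yp_y\,R\,P_yK\nabla\Delta .
\]
Thus $\|\nabla\Delta\|_\infty\leq\beta\|\nabla\Delta\|_\infty<\infty$, and $\Delta$ does not depend on $\eta$. Neither does
\[
k_y=\tilde v_y-v_y=\tilde u_y-u_y+\beta P_y\Delta .
\]
Fix $x$, let $T$ be the set of actions maximizing $k_y(x)$, and suppose that $T\neq\Y$. Apart from ties, whenever the choice in $M$ belongs to $T$, so does the choice in $\tilde M$. For each $\nu$, the continuous function
\[
\eta\mapsto\max_{y\in T}(v_y+\nu_y)-\max_{y\notin T}(v_y+\nu_y)
\]
takes every real value. On the nonempty open set where it is negative and close enough to zero, the choice belongs to $T$ in $\tilde M$ but not in $M$. Then $\E\sum_{y\in T}\tilde p_y(x,\eta)>\E\sum_{y\in T}p_y(x,\eta)$, a contradiction.

So $k_y$ does not depend on $y$, and by \eqref{eq:bellman} it equals $\Delta$. For $y=0$, this reads $\Delta=\beta P_0\Delta$. Hence $\Delta=0$ and $\tilde u=u$.

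(ii) We show that $\tilde W^y=W^y$ for every $y\in\Y$. Let $\iota\in\R^D$ have $\iota_z=1$ if $z=y$, and $\iota_z=-1$ otherwise, for $z=1,\dots,D$.

Suppose first that $J\geq2$, and take $\theta=(\iota,-\iota,0,\dots,0)$. For $z\geq1$,
\[
\sigma_z(R^t\theta)=\iota_z\,(\rho_{1,z}^t-\rho_{2,z}^t).
\]
So $\sigma(\theta)=0$, and the hypothesis of Proposition \ref{prop:limit} holds. Therefore $a(x,\eta+L\theta)\to W^y(x)+\sigma(\eta)$. Ties in the limit have probability zero, so
\[
\lim_{L\to\infty}\E\,p_z(x,\eta+L\theta)=\partial_z\G(W^y(x))\qquad(z\geq1).
\]
The left side is the same in both models. Since $\nabla\G$ is one-to-one, $\tilde W^y=W^y$.

Suppose instead that $\nu$ has a positive density. Then $\nabla\G_\nu$ is one-to-one and $(p_z)_{z\geq1}=\nabla\G_\nu(a)$. So $\tilde a=a$ almost everywhere, and everywhere by continuity. Proposition \ref{prop:limit}, with $\theta=(\iota,0,\dots,0)$, again gives $\tilde W^y=W^y$.

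In both cases, $\tilde u=\tilde W^0=W^0=u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:beta}]
We have just shown that $\tilde W^y=W^y$ and $\tilde u=u$. Combine this with \eqref{eq:W} and the identity
\[
\beta(I-\beta P_y)^{-1}-\tilde\beta(I-\tilde\beta P_y)^{-1}=(\beta-\tilde\beta)(I-\tilde\beta P_y)^{-1}(I-\beta P_y)^{-1}.
\]
When $\tilde\beta\neq\beta$, this gives \eqref{eq:beta}. It remains to rule out \eqref{eq:beta} in the two cases. Suppose that it holds, and put $Z_y=(I-\tilde\beta P_y)^{-1}(I-\beta P_y)^{-1}u_y$.

(i) Taking $z=y$ gives $P_yZ_y=P_0Z_y$, which is a constant vector. Then $P_yu_y=(I-\beta P_y)(I-\tilde\beta P_y)P_yZ_y$ is constant for every $y$, contrary to the hypothesis.

(ii) The vector $Z_1$ lies in the common kernel $\mathcal{K}$ of the matrices $P_z-P_0$, which has dimension at most $|\X|-2$. So $u_1$ lies in the image of $\R\times\mathcal{K}$ under the smooth map $(b,Z)\mapsto(I-\beta P_1)(I-bP_1)Z$. The domain has dimension less than $|\X|$, so this image is a null set.
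\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
The Bellman operator preserves the set of functions whose slope in $\eta$ lies between $0$ and $1/(1-\beta\rho_1)$. Hence
\[
\frac{\partial a_1}{\partial\eta}\geq1-\frac{\beta\rho_1}{1-\beta\rho_1}>0 ,
\]
and action $1$ is chosen exactly when $\eta$ exceeds a threshold $\tau(x)$. The model with $\tilde\beta=0$, $\tilde u_1=-\tau$, and the same shocks and initial law has the same policy.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rust}]
Since $D=1$, Assumption \ref{ass:generic}(ii) is automatic. Theorems \ref{thm:shocks}(a) and \ref{thm:flows}(ii) give the first claim. The matrix $P_1$ is triangular with a positive diagonal, and it preserves constant vectors. So $P_1u_1$ is constant only if $u_1$ is, and Theorem \ref{thm:beta}(i) applies whenever $u_1$ is not constant. If $u_1$ is constant, then $V$ does not depend on $x$, and the policy is the same for every $\beta$.
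\end{proof}

\end{document}
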